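\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Fb}{\bar{F}}
\DeclareMathOperator{\E}{E}

\title{\bf A Short Proof of the Extremal Dependence Properties of Spatial Processes with a Gaussian Nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a Gaussian nugget to a model for spatial extremes makes censored inference possible at many locations. Zhang, Shaby and Wadsworth determined how the nugget affects the tail dependence coefficients $\chi$ and $\eta$ when the margins are regularly varying or Weibull-like. Their proof treats the tail regimes one at a time, and for light tails it relies on a theorem giving exact asymptotics for convolutions. In this work, we prove their result in full by elementary means. Every statement about $\eta$ follows from one addition rule for logarithmic tails, proved with the Cauchy--Schwarz and Markov inequalities, and every statement about $\chi$ follows from one application of dominated convergence. We need no density, and no regularity of the joint tail beyond the existence of the coefficient concerned. For margins of exponential type, the argument also improves the upper bound on $\chi$ to the best possible constant.
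\end{abstract}

\section{Introduction}\label{sec:intro}

A model for spatial extremes is usually chosen for its joint tail, so any change made to it for computational reasons calls for an account of what happens to that tail. In this paper, we give a short and self-contained account for one such change, the addition of independent Gaussian errors.

The scale mixtures of \citet{huser2017} and \citet{huser2019} can represent both asymptotic dependence and asymptotic independence, but their censored likelihoods contain high-dimensional Gaussian distribution functions. \citet{zhang2022} removed this obstacle by adding a nugget, which makes the observations independent given the smooth process. Their main theoretical result, Proposition~3.1 of that paper, describes the consequences. If the margins of the smooth process are heavier than Gaussian, its coefficient of tail dependence $\eta$ is retained. If they are lighter, $\eta$ becomes $1/2$, and on the boundary $\eta$ lies in an explicit interval. For margins of exponential type or heavier, the upper tail dependence parameter $\chi$ is controlled as well.

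Although the conclusions differ between these regimes, the proofs need not. We measure the size of a tail by the \emph{reciprocal} of its negative log-survival function, suitably normalized. In every regime, the size for the smooth process plus the nugget is the sum of the two sizes. This gives a single interval for $\eta$, which shrinks to a point whenever one of the sizes is zero. The only results on tails that we quote are two textbook properties of regularly varying functions.

Section~\ref{sec:background} recalls the dependence measures and reviews earlier work. Section~\ref{sec:model} sets out the model and states the result, and Section~\ref{sec:discussion} comments on the scope of the argument. The proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:complements} contains two complements to it.

\section{Dependence Measures for Spatial Extremes}\label{sec:background}

For a random variable $Y$, write $\Fb_Y(x)=\P(Y>x)$ and $H_Y(x)=-\log\Fb_Y(x)\in[0,\infty]$, with the convention $1/\infty=0$. Limits are as $x\to\infty$ unless stated otherwise.

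Let $X_1,X_2$ be the values of a process $X$ at two fixed sites, with a common distribution function $F_X$ whose upper endpoint is infinite, and put $X_\wedge=\min(X_1,X_2)$. Extremal dependence is summarized through $\chi_u=\P(F_X(X_1)>u\mid F_X(X_2)>u)$. Its limit as $u\to1$ is denoted by $\chi_X$, and the pair is called asymptotically dependent if $\chi_X>0$. \citet{ledford1996} described the rate of decay of $\chi_u$ by the model
\begin{equation}\label{eq:LT}
 \chi_u=\mathcal{L}(1-u)\,(1-u)^{1/\eta_X-1},
\end{equation}
with $\mathcal L$ slowly varying at zero and $\eta_X\in(0,1]$. Substituting $u=F_X(x)$, and taking logarithms in \eqref{eq:LT}, gives
\begin{equation}\label{eq:def}
 \chi_X=\lim\frac{\Fb_{X_\wedge}(x)}{\Fb_X(x)},\qquad
 \eta_X=\lim\frac{H_X(x)}{H_{X_\wedge}(x)}.
\end{equation}
We use \eqref{eq:def} as the definition of the two coefficients. These are the limits evaluated in the proofs of \citet{zhang2022} and \citet{engelke2019}.

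\subsection{Existing Arguments for Nugget Effects}

\citet{zhang2022} reduce the bivariate problem to univariate sums by replacing both errors, or both values of the smooth process, by their minimum or their maximum. For tails of exponential type or heavier, they exponentiate these sums and apply the lemma of \citet{breiman1965}. For lighter tails, they apply the convolution theorem of \citet{balkema1993}, in the form of Theorem~4.1 of \citet{asmussen2017}, and solve its saddlepoint equations separately for Weibull indices below, equal to and above two. This route gives exact asymptotics for the sums, which is more than \eqref{eq:def} requires. In exchange, it uses an assumption on the marginal density, and takes the joint tail to be regularly varying or Weibull-like as well. More recently, \citet{shi2026} treated a multiplicative log-Laplace nugget under regular variation. They showed that $\eta$ is preserved, and bounded $\chi$ by an expected minimum and an expected maximum.

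We keep the reduction to univariate sums, and the lower bound in \eqref{eq:sandwich} below is that of \citet{zhang2022}. Our two lemmas also have familiar antecedents. In the quadratic case, Lemma~\ref{lem:add} is an asymptotic version of the rule that sub-Gaussian variances add \citep{buldygin2000}. \citet[Sections~5 and~8]{asmussen2017} use H\"older's inequality in a similar way, to get logarithmically exact bounds for sums with a common Weibull index. Lemma~\ref{lem:dct} is a special case of Breiman's lemma in additive form \citep[see also][]{cline1994}, and we include its standard dominated convergence proof. The simplification comes from observing that the sub-Gaussian argument works on any scale with a concave square root, so that it covers all the regimes at once.

\section{Model}\label{sec:model}

\subsection{Construction}

Let $(X_1^*,X_2^*)$ be the values of the smooth process at the two sites, each distributed as a variable $X^*$. The noisy process is
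\begin{equation}\label{eq:model}
 X_i=X_i^*+\epsilon_i,\qquad i=1,2,
\end{equation}
where $\epsilon_1,\epsilon_2$ are independent copies of $\epsilon\sim N(0,\tau^2)$, $\tau>0$, and the errors are independent of the smooth process. We put $X^*_\wedge=\min(X_1^*,X_2^*)$ and $\epsilon_\wedge=\min(\epsilon_1,\epsilon_2)$.

For a positive measurable function $g$, write $g\in\RV_\kappa$ if $g(sx)/g(x)\to s^\kappa$ for every $s>0$. The tail of $X^*$ is \emph{regularly varying} if $\Fb_{X^*}\in\RV_{-\alpha}$ for some $\alpha>0$. It is \emph{Weibull-like} with index $\alpha$ if
\begin{equation}\label{eq:weibull}
 \Fb_{X^*}(x)\sim g(x)\exp(-\theta x^\alpha),\qquad \theta,\alpha>0,\quad g\in\RV_\kappa,\quad \kappa\in\mathbb{R}.
\end{equation}

\subsection{Dependence Properties}

Each assertion below assumes the existence of only that coefficient of $X^*$, if any, which appears in it. An equality includes the existence of the corresponding limit in \eqref{eq:def}. A pair of bounds holds for every limit point of the ratio in \eqref{eq:def}, and so for the limit whenever it exists.

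\begin{proposition}\label{prop:dep}
Under model \eqref{eq:model}:
\begin{enumerate}
 \item If the tail of $X^*$ is regularly varying, or Weibull-like with $\alpha<1$, then $\chi_X=\chi_{X^*}$ and $\eta_X=\eta_{X^*}$.
 \item If it is Weibull-like with $\alpha=1$, then $\eta_X=\eta_{X^*}$ and
 \begin{equation}\label{eq:chirange}
  \frac{\E(e^{\theta\epsilon_\wedge})}{\E(e^{\theta\epsilon})}\,\chi_{X^*}\;\le\;\chi_X\;\le\;\chi_{X^*}.
 \end{equation}
 In particular, $\chi_{X^*}=0$ implies $\chi_X=0$.
 \item If it is Weibull-like with $\alpha>1$, then:
 \begin{enumerate}
  \item for $\alpha\in(1,2)$, $\eta_X=\eta_{X^*}$;
  \item for $\alpha=2$,
  \begin{equation}\label{eq:etarange}
   \frac{\eta_{X^*}+\theta\tau^2}{1+2\theta\tau^2}\;\le\;\eta_X\;\le\;
   \frac{\min(\eta_{X^*}+2\theta\tau^2,\;1+\theta\tau^2)}{1+2\theta\tau^2};
  \end{equation}
  \item for $\alpha>2$, $\eta_X=1/2$.
 \end{enumerate}
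\end{enumerate}
\end{proposition}

Appendix~\ref{app:proof} contains the proof. Proposition~\ref{prop:dep} includes all of Proposition~3.1 of \citet{zhang2022}, although two of the formulas look different. First, their upper bound in part~2 is $\chi_{X^*}\E(e^{\theta\max(\epsilon_1,\epsilon_2)})/\E(e^{\theta\epsilon})$, which is at least $\chi_{X^*}$ and so follows from \eqref{eq:chirange}. Second, they write the interval in part~3(b) as
\[
 \left[\frac{\theta}{2\theta^{\wedge}}\,\frac{\theta^{\wedge}+1/\tau^2}{\theta+1/(2\tau^2)},\;
 \min\left\{\frac{\theta}{\theta^{\wedge}}\,\frac{\theta^{\wedge}+1/(2\tau^2)}{\theta+1/(2\tau^2)},\;
 \frac{\theta}{2\theta^{\vee}}\,\frac{\theta^{\vee}+1/\tau^2}{\theta+1/(2\tau^2)}\right\}\right],
\]
where $\theta^\wedge$ and $\theta^\vee$ are the rates in \eqref{eq:weibull} for the minimum and the maximum of $X_1^*,X_2^*$. Here $\theta^\wedge=\theta/\eta_{X^*}$ by \eqref{eq:def}, and $\theta^\vee=\theta$ because the survival function of the maximum lies between $\Fb_{X^*}$ and $2\Fb_{X^*}$. With these values the interval is exactly \eqref{eq:etarange}.

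The applications given by \citet{zhang2022} therefore carry over. Part~1 covers the model of \citet{huser2019} on its Pareto-type scale, together with the $t$ and skew-$t$ processes. Parts~1, 2 and~3(a) cover the model of \citet{huser2017}.

\section{Discussion}\label{sec:discussion}

We have derived the effect of a Gaussian nugget on extremal dependence from two short lemmas and one pair of inequalities. The marginal regime enters the result for $\eta$ only through the sizes $a$ and $b$ of the smooth process and the nugget in \eqref{eq:master}. It enters the result for $\chi$ only through the exponential rate $\lambda$ in \eqref{eq:masterchi}.

Working with logarithms has a cost: for $\alpha>1$ we do not obtain the exact asymptotics of the marginal tail of $X$, which the theorem of \citet{balkema1993} supplies, but which the proposition does not involve. Like the original result, ours assumes identical margins, and gives only bounds on $\chi_X$ when $\alpha=1$ and on $\eta_X$ when $\alpha=2$. Appendix~\ref{app:complements} shows that the constants in \eqref{eq:chirange} cannot be improved. We make no such claim for the upper bound in \eqref{eq:etarange}.

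\appendix
\section{Technical appendix}

\subsection{Proof of Proposition~\ref{prop:dep}}\label{app:proof}

We use two standard facts \citep[Theorem~1.5.2 and Proposition~1.3.6]{bingham1987}. If $g\in\RV_\kappa$, then $g(sx)/g(x)\to s^\kappa$ uniformly for $s$ in compact subsets of $(0,\infty)$, and $\log g(x)/\log x\to\kappa$. The first implies that $g(x-t)\sim g(x)$ for each real $t$.

The first lemma deals with $\eta$. Write $x_+=\max(x,0)$, and call $r$ a \emph{scale} if $r(x)=\log(1+x_+)$ or $r(x)=x_+^\beta$ with $0<\beta\le2$. In each case $\sqrt r$ vanishes on $(-\infty,0]$ and is increasing and concave on $[0,\infty)$, so it is subadditive on $\mathbb R$. Given a scale, define the \emph{size} of a random variable $Y$, when the limit exists, by
\[
 v(Y)=\lim\frac{r(x)}{H_Y(x)}.
\]

\begin{lemma}[Sizes add]\label{lem:add}
Let $Y$ and $N$ be independent, with finite sizes $a$ and $b$. If $ab=0$ or $r(x)=x_+^2$, then $v(Y+N)=a+b$.
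\end{lemma}

\begin{proof}
Take $A>a$ and $B>b$. For $A'\in(a,A)$ we have $\P(r(Y)>t)\le e^{-t/A'}$ for all large $t$, so $\E(e^{r(Y)/A})<\infty$. Likewise $\E(e^{r(N)/B})<\infty$. By subadditivity and the Cauchy--Schwarz inequality,
\[
 r(Y+N)\le\left\{\sqrt{r(Y)}+\sqrt{r(N)}\right\}^2\le(A+B)\left\{\frac{r(Y)}{A}+\frac{r(N)}{B}\right\}.
\]
Markov's inequality and independence then give
\[
 \Fb_{Y+N}(x)\le e^{-r(x)/(A+B)}\,\E(e^{r(Y)/A})\,\E(e^{r(N)/B}).
\]
Since $A>a$ and $B>b$ were arbitrary, $\limsup r(x)/H_{Y+N}(x)\le a+b$.

In the other direction, independence gives
\[
 H_{Y+N}(x)\le H_Y(y)+H_N(x-y)\qquad\text{for every } y.
\]
If $ab=0$, say $a=0$, take for $y$ any constant with $H_Y(y)<\infty$, and use $r(x-y)\sim r(x)$. Otherwise $r(x)=x_+^2$, and the choice $y=ax/(a+b)$ makes the right side asymptotic to $y^2/a+(x-y)^2/b=x^2/(a+b)$. In both cases $\liminf r(x)/H_{Y+N}(x)\ge a+b$.
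\end{proof}

The second lemma deals with $\chi$.

\begin{lemma}\label{lem:dct}
Let $\Fb$ be a positive survival function with $\Fb(x-t)/\Fb(x)\to e^{\lambda t}$ for each real $t$. Suppose that $\Fb_Y\le\Fb$ and $\Fb_Y(x)/\Fb(x)\to c$, and that $N$ is independent of $Y$, with $\E(e^{k|N|})<\infty$ for all $k$. Then $\Fb_{Y+N}(x)/\Fb(x)\to c\,\E(e^{\lambda N})$.
\end{lemma}

\begin{proof}
The ratio $\Fb(x-1)/\Fb(x)$ converges, and is at most $1/\Fb(x_0)$ for $x\le x_0$, so it is bounded on $\mathbb R$ by some $C\ge1$. Iterating gives $\Fb_Y(x-N)/\Fb(x)\le C^{1+|N|}$. The left side has expectation $\Fb_{Y+N}(x)/\Fb(x)$ and tends to $ce^{\lambda N}$, so dominated convergence applies.
\end{proof}

Lastly, we compare $X_\wedge$ with sums of independent variables. Let $J$ be the index of the smaller of $X_1^*,X_2^*$, and $K$ the index of the smaller of $\epsilon_1,\epsilon_2$, taking index $1$ in a tie. Then
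\[
 X_\wedge\ge X^*_\wedge+\epsilon_\wedge,\qquad
 X_\wedge\le X_J=X^*_\wedge+\epsilon_J,\qquad
 X_\wedge\le X_K=X^*_K+\epsilon_\wedge.
\]
Given $(X_1^*,X_2^*)$, the variable $\epsilon_J$ has the law of $\epsilon$. Given $(\epsilon_1,\epsilon_2)$, the variable $X^*_K$ has the law of $X^*$. Hence, with independent terms in each sum,
\begin{equation}\label{eq:sandwich}
 \Fb_{X^*_\wedge+\epsilon_\wedge}\;\le\;\Fb_{X_\wedge}\;\le\;
 \min\left(\Fb_{X^*_\wedge+\epsilon},\;\Fb_{X^*+\epsilon_\wedge}\right).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
\emph{The coefficient $\eta$.} We have $H_\epsilon(x)\sim x^2/(2\tau^2)$, while $H_{X^*}(x)\sim\alpha\log x$ for a regularly varying tail and $H_{X^*}(x)\sim\theta x^\alpha$ for a Weibull-like tail. Choose the scale of the heavier variable:
\begin{center}
\begin{tabular}{lccc}\hline
 Tail of $X^*$ & $r(x)$ & $a=v(X^*)$ & $b=v(\epsilon)$\\\hline
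 Regularly varying & $\log(1+x_+)$ & $1/\alpha$ & $0$\\
 Weibull-like, $\alpha<2$ & $x_+^\alpha$ & $1/\theta$ & $0$\\
 Weibull-like, $\alpha=2$ & $x_+^2$ & $1/\theta$ & $2\tau^2$\\
 Weibull-like, $\alpha>2$ & $x_+^2$ & $0$ & $2\tau^2$\\\hline
\end{tabular}
\end{center}
Since $\Fb_{\epsilon_\wedge}=\Fb_\epsilon^{\,2}$, we have $v(\epsilon_\wedge)=b/2$. The size $a_\wedge=v(X^*_\wedge)$ equals $\eta_{X^*}a$ in the first three rows by \eqref{eq:def}, and equals $0$ in the last because $X^*_\wedge\le X_1^*$. In every row, $b=0$ or $r(x)=x_+^2$, so Lemma~\ref{lem:add} applies to $X^*+\epsilon$ and to the three sums in \eqref{eq:sandwich}. Therefore every limit point of $H_X/H_{X_\wedge}=(r/H_{X_\wedge})/(r/H_X)$ lies in
\begin{equation}\label{eq:master}
 \left[\frac{a_\wedge+b/2}{a+b},\;\frac{\min(a_\wedge+b,\;a+b/2)}{a+b}\right].
\end{equation}
This is the single point $\eta_{X^*}$ in the first two rows, the interval \eqref{eq:etarange} in the third, and the single point $1/2$ in the fourth.

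\medskip\noindent
\emph{The coefficient $\chi$.} We have $\Fb_{X^*}(x-t)/\Fb_{X^*}(x)\to e^{\lambda t}$, with $\lambda=0$ in part~1 and $\lambda=\theta$ in part~2. Indeed, the ratio of the regularly varying factors tends to $1$, and $x^\alpha-(x-t)^\alpha$ tends to $0$ for $\alpha<1$ and equals $t$ for $\alpha=1$. Apply Lemma~\ref{lem:dct}, with $\Fb=\Fb_{X^*}$, to $X^*+\epsilon$ (where $c=1$) and to $X^*_\wedge+\epsilon_\wedge$ and $X^*_\wedge+\epsilon$ (where $c=\chi_{X^*}$). By \eqref{eq:sandwich}, every limit point of $\Fb_{X_\wedge}/\Fb_X$ lies in
\begin{equation}\label{eq:masterchi}
 \left[\frac{\E(e^{\lambda\epsilon_\wedge})}{\E(e^{\lambda\epsilon})}\,\chi_{X^*},\;\chi_{X^*}\right].
\end{equation}
This is the single point $\chi_{X^*}$ for $\lambda=0$, and the interval \eqref{eq:chirange} for $\lambda=\theta$.
\end{proof}

\subsection{Complements}\label{app:complements}

Neither of the following observations is needed for Proposition~\ref{prop:dep}.

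\paragraph{The Ledford--Tawn form.}
In part~1, the proof of \citet{zhang2022} also shows that the joint tails of $X$ and $X^*$ are asymptotically equivalent. This too follows from Lemma~\ref{lem:dct}. If $X^*$ satisfies \eqref{eq:LT}, then $\Fb_{X^*_\wedge}=\mathcal L(\Fb_{X^*})\,\Fb_{X^*}^{1/\eta_{X^*}}$, so $\Fb_{X^*_\wedge}(x-t)\sim\Fb_{X^*_\wedge}(x)$ by uniform convergence for $\mathcal L$. The lemma with $\Fb=\Fb_{X^*_\wedge}$ and $\lambda=0$, together with \eqref{eq:sandwich}, gives $\Fb_{X_\wedge}\sim\Fb_{X^*_\wedge}$. Since also $\Fb_X\sim\Fb_{X^*}$, the process $X$ satisfies \eqref{eq:LT} with an asymptotically equivalent slowly varying function.

\paragraph{Sharpness in part~2.}
Let $T$ be exponential with rate $\theta$, let $I$ be an independent Bernoulli$(1/2)$ variable, and for $d\ge0$ put $X_1^*=T+dI$ and $X_2^*=T+d(1-I)$. The margins satisfy \eqref{eq:weibull} with $\alpha=1$. Moreover $X^*_\wedge=T$, so that $\chi_{X^*}=2/(1+e^{\theta d})$, and $X_\wedge$ has the law of $T+\min(\epsilon_1+d,\epsilon_2)$. Lemma~\ref{lem:dct} yields
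\[
 \frac{\chi_X}{\chi_{X^*}}=\frac{\E(e^{\theta\min(\epsilon_1+d,\,\epsilon_2)})}{\E(e^{\theta\epsilon})}.
\]
This equals the lower constant in \eqref{eq:chirange} at $d=0$, and increases to $1$ as $d\to\infty$ by monotone convergence.

\end{document}
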